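# Write-Optimized Joinable Trees in the Fork-Join I/O Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Join-based search trees provide ordered sets that are both parallel and persistent. When a small set is spread over a large one, their union algorithms spend at least one block transfer per key of the small set. We show that this cost can be avoided, without amortization and without slowing searches, splits or joins by more than a constant factor.

For block size $B$ and any fixed $0<\varepsilon<1$, we give a randomized, purely functional search tree. On sets of sizes $m\le n$, it computes the union, or subtracts the smaller set from the larger, in
$$O\Big(\frac{m}{B^{1-\varepsilon}}\log_B\frac nm+\log_B n\Big)$$
expected I/O work. Search, split and join take $O(\log_B n)$ expected I/O work. If $B\ge\log n$, every operation has $O(\log_B n)$ I/O span with high probability. We assume a random hash function on the keys, and operations that do not depend on the random choices. When $B$ exceeds a suitable polylogarithm, a variant needs only comparisons and has high-probability work bounds. We also derive limits on further improvement from known cell-probe lower bounds.

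## 1 Introduction

Ordered sets are usually stored in balanced search trees. In the *join-based* framework, bulk operations such as union are assembled from splitting and concatenating trees [1, 7, 9]. The resulting algorithms are parallel. They are also *purely functional*: an operation leaves its operands intact, so every earlier version remains available. Libraries for databases and graph streaming depend on both properties [14, 15].

Goodrich, Gu, Kitagawa and Sun [16] began the study of the I/O cost of this framework. They introduced the Fork-Join I/O Model and gave set operations on B-trees of sizes $m\le n$ with $O(m\log_B(n/m))$ I/O work and $O(\log_B m\cdot\log\log_B n+\log_B n)$ I/O span. They asked whether the work can be lowered to $O(\frac mB\log_B\frac nm)$, and the span to $O(\log_B n)$. The more recent PaB-tree [18] also spends $O(\log_B n)$ I/Os per key of a batch.

No algorithm on ordinary B-trees can reach that work bound, because $m$ evenly spread keys change $\Omega(\min\{m,n/B\})$ leaves. The usual remedy is to hold updates in buffers near the root and flush them downward in bulk, as the $B^\varepsilon$-tree does [10]. Bringing this idea to joinable trees raises two difficulties.

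The first is that flushing is normally paid for by amortization. This fails for functional trees, since a version whose buffers are about to overflow can be used many times. The known deamortizations [4, 11, 13] serve a single stream of updates. Splits and joins give the user more power: the fullest parts of many versions can be cut out and assembled into one tree.

The second is the span. A bound of $O(\log_B n)$ allows only constant span per level. This must cover routing the batch, moving buffers and rebalancing.

### Our Results

We separate flushing from overflow. A batch of updates picks every $b$-th update, starting at a random offset, and empties the buffers on the search paths of those updates. The other updates stop where they leave these paths. No flush is ever triggered by a full buffer.

The quantity we control is the number of updates waiting for a node in *all* buffers above it. Splitting, joining and rebalancing never increase this number, and sampling gives it an exponential tail in every version. For the span, we reduce all operations to two primitives, Unpack and Pack, whose span is proportional to the height when $B\ge\log n$.

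**Theorem 1 (Write-Optimized Set Operations).** *Let $2\le\lambda\le B$, and assume a random hash function on the keys. There is a purely functional representation of ordered sets in which a set of size $n$ occupies $O(1+n/B)$ blocks in expectation. In any sequence of operations chosen independently of the random choices, each operation has the following expected I/O work, where $1\le m\le n$ and $2\le k\le n$.*

| Operation | Expected I/O work |
|---|---|
| Union; larger set minus smaller set | $O\big(\log_\lambda n+\min\{\frac nB,\ \frac{\lambda m}{B}\log_\lambda\frac nm\}\big)$ |
| Intersection; smaller set minus larger set | $O\big(\log_\lambda n+\min\{\frac nB,\ m\log_\lambda\frac nm\}\big)$ |
| $k$-way Split or Join, $n$ keys in total | $O(k\log_\lambda\frac nk)$ |
| Membership, predecessor, successor | $O(\log_\lambda n)$ |
| Reporting the $r$ keys in a range | $O(\log_\lambda n+r/B)$ |
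| Building from a sorted array | $O(1+n/B)$ |

*With high probability, each operation has I/O span $O(\log_\lambda n\cdot\log_B\log n)$. This is $O(\log_\lambda n)$ when $B\ge\log n$.*

Taking $\lambda=\lceil B^\varepsilon\rceil$ gives the bounds in the abstract. Apart from the additive cost of one search, it improves the union work of [16] by a factor of $B^{1-\varepsilon}$. For $B\ge\log n$ it also attains the span they asked for. Their bounds are deterministic, whereas ours are randomized.

For larger blocks we can remove both the hash function and the expectation.

**Theorem 2 (Comparisons Only).** *Fix $0<\varepsilon<1$. Let $N$ bound the number of operations and the size of every set, and suppose $B^\varepsilon\ge\log^4N$. There is a randomized, comparison-based, purely functional representation with the following guarantee for any sequence chosen independently of its random choices. With high probability in $N$, every operation in the sequence has I/O span $O(\log_BN)$ and I/O work*

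- *$O(\log_BN)$ for searches and for two-way Split and Join;*
- *$O(\log_BN+r/B)$ for building or reporting $r$ keys;*
- *$O(\log_BN+m/B^{1-\varepsilon})$ for a union whose smaller operand has $m$ keys, or for subtracting a set of $m$ keys.*

Finally, two known lower bounds [17, 19] explain the form of these results.

**Theorem 3 (Lower Bounds).** *Fix $0<\delta<1$ and let $m\le n^{1-\delta}$. Consider any randomized, always correct representation of sets of at most $n$ keys from $[2n]$, in the cell-probe model with $O(B\log n)$-bit cells and $O(\log n)$-bit addresses.*

*(a) Let $B\ge\log n$ and $2\le\gamma\le B/4$. Suppose that building a set of at most $m$ keys and adding it to a stored set takes at most $\gamma m/B$ expected amortized probes, and that the same holds for subtracting it. Then membership queries take $\Omega(\log n/\log\gamma)$ expected probes.*

*(b) Let $B\le n^{\delta/4}$. Building a set of $m$ keys, intersecting it with a stored set, and testing the result for emptiness together take $\Omega(m)$ expected probes in the worst case. The same holds for subtracting the stored set from the new one.*

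In the setting of (a), $O(\log_Bn)$ searches force $\gamma=B^{\Omega(1)}$. So the factor $B^\varepsilon$ cannot be replaced by $B^{o(1)}$ for both union and difference. In particular, let $m=\sqrt n$ and $(\log n)^{\omega(1)}\le B\le\sqrt n$. Then the work bound proposed in [16] is incompatible with linear-I/O building and $O(\log_Bn)$ searches.

## 2 Preliminaries

**Notation.** We write $\log_a x$ for $\max\{1,\ln x/\ln a\}$, and $\log$ for $\log_2$. A key takes $O(1)$ words. A bound holds *with high probability (whp)* if, for each constant $c$, it holds with probability at least $1-n^{-c}$. The hidden constant may depend on $c$.

**Versions.** Every tree returned by an operation is a *version*, and may be used by any later operations. We fix the sequence of operations before making random choices. Our answers are always correct, so this also covers users who adapt to answers. It does not cover users who adapt to running times or memory contents.

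**Trees.** The shape of a tree is given by a set of keys called *separators*, each with a positive integer *rank*. The height $H$ is the largest rank, or 0 if there are no separators.

For $0\le i\le H$, the separators of rank greater than $i$ cut the key line into intervals $[x,y)$, where $x=-\infty$ and $y=+\infty$ are allowed. These are the *ranges* of the level-$i$ nodes. We write $R(v)=[x,y)$ and $\bar R(v)=[x,y]$. Leaves have level 0. The parent of a node is the node one level higher whose range contains its range. Every node except the root has a finite endpoint.

**Buffers.** A *message* is an instruction to insert or delete a key. The *reference* to a node $v$ has two parts:

- a header with its address, length, level, degree, endpoints, endpoint ranks, and the numbers of nodes and leaves in its subtree;
- a *buffer*, which is a sorted array of messages with distinct keys in $R(v)$.

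A leaf stores a sorted array of keys from its range. An internal node stores the references to its children, buffers included, in one sorted array. A tree is given by the reference to its root.

Messages nearer the root are newer. The *pending set* $P(v)$ holds, for each key in $R(v)$, the newest message for that key in the buffers of $v$ and its ancestors, if there is one. The tree represents the set $S$ obtained by applying $P(v)$ to each leaf $v$. Define
$$\operatorname{size}(v)=\begin{cases}1+|S\cap R(v)|+|P(v)|&\text{if $v$ is a leaf,}\\ \sum_{c\text{ child of }v}(1+|P(c)|)&\text{otherwise.}\end{cases}$$
The contents of $v$ and the set $P(v)$ both fit in $O(\operatorname{size}(v))$ words.

We use integer parameters $2\le\lambda\le B$ and $1\le b\le B$. Outside Section 6, $b=\lfloor B/\lambda\rfloor$. Related work is discussed in Appendix A.

## 3 The Fork-Join I/O Model

In the model of [16], reading or writing a block of $B$ words has unit cost. A fork or join handles up to $B$ threads in unit span, and we charge one unit of work per thread. The *I/O work* is the total cost, and the *I/O span* is the largest cost along a chain of dependencies.

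As in the algorithms of [16], threads may read the same block concurrently and may write different words of one block. Allocating an uninitialized array has unit cost, as in [8]. Our threads hold $O(1)$ blocks each and use no atomic instructions.

The following standard tools are proved in Appendix B.

**Lemma 4 (Array Operations).** *On arrays of total length $L$, prefix sums, filtering, and merging two sorted arrays take $O(1+L/B)$ I/O work and $O(\log_BL)$ I/O span. Concatenating $q$ slices of total length $L$ takes $O(1+q+L/B)$ I/O work and $O(\log_B(q+L))$ I/O span.*

## 4 Parallel Joinable Buffered Trees

A *piece* is a reference to a non-root node $v$ whose buffer holds all of $P(v)$. It therefore represents the keys in $R(v)$ without help from its ancestors.

An *outline* is a sorted array of pieces with disjoint ranges, together with *loose keys* outside those ranges. Its length counts headers, messages and loose keys. Unpack turns a tree into an outline, and Pack turns an outline into a tree. Both write only to fresh memory.

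### 4.1 Unpack

The input is a tree $T$ and a sorted array $U$ of $m$ *requests* with distinct keys. A request is either a message or a *probe*. Probes have no effect on the set, and may have key $\pm\infty$. Some requests, at least one, are *marked*. A node $v$ is *hit* if $\bar R(v)$ contains a marked request. In particular, the root is hit.

The output is an outline of the set obtained by applying $U$ to $T$.

Partitioning $U$ exactly among the children of each node could cost $\log_Bm$ span per level. We instead give each visited node $v$ a *window* $W$: a slice of $U$ containing all requests in $\bar R(v)$, and perhaps others. The visit also receives $P(v)$. We begin at the root with $W=U$.

To *open* an internal node, we merge $P(v)$ into a copy of its children's buffers, keeping the newer message for each key. This produces $P(c)$ for every child $c$.

**Wide visits.** A visit is *wide* if $v$ is internal with degree $d$ and $|W|>8bd$. Open $v$. Cut $W$ into $8d$ nearly equal parts, and read the first and last key of each part. Then visit all children in parallel. The window of child $c$ is the union of the parts whose key span meets $\bar R(c)$.

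**Narrow visits.** Every other visit is *narrow*. Trim $W$ to the requests in $\bar R(v)$. There are three cases.

1. If $v$ is not hit, output it as a piece, with the messages of $W\cap R(v)$ merged into its buffer as the newest ones.
2. If $v$ is a hit leaf, *open* it: apply $P(v)$ and then $W\cap R(v)$ to its keys, and output the result as loose keys.
3. If $v$ is a hit internal node, open it and merge $W$ with the result. Visit each hit child $c$, in parallel, with exactly the requests in $\bar R(c)$. Output the other children as in case 1, all together and without visiting them.

Two properties follow directly.

- **(U1)** Every hit node is opened. Every opened node is hit or has a wide visit.
- **(U2)** The visits, their windows and the opened nodes do not depend on the buffers of $T$.

Give a wide visit the *charge* $d+\operatorname{size}(v)/B$. Give a narrow visit the charge $1+|W|/B$, measured before trimming, plus $\operatorname{size}(v)/B$ if it opens $v$. Let $C$ be the total charge.

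**Lemma 5 (Unpack Cost).** *Unpack takes $O(C)$ I/O work, opens at most $C$ nodes, and returns an outline of length $O(BC)$. If all nodes have size at most $Z$, its I/O span is $O((H+1)\log_BZ+\log_Bm)$. On each level, the windows have total length at most $4m$, and the nodes with wide visits have total degree at most $m/(2b)$.*

The proof is in Appendix C.

### 4.2 Pack

The input is an outline in which each loose key has a rank, possibly 0. The *cuts* are $-\infty$, the finite endpoints of pieces, and the loose keys of positive rank. An endpoint keeps the rank recorded in its piece. Let $H$ be the largest rank of a finite cut, or 0 if there is none, and give $-\infty$ rank $H+1$.

The separators of the output are the finite cuts and the separators inside pieces. Each piece is a node of this tree, because its endpoints have rank above its level and its inner separators do not. Call a node *new* if it is neither a piece nor a descendant of one.

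From a cut $x$ to the next cut (or to $+\infty$), we find either exactly one piece or only loose keys, possibly none. Let $\ell(x)$ be the level of that piece, or $-1$ in the second case. The new nodes are exactly those with left endpoint at a cut $x$ and level between $\ell(x)+1$ and $\operatorname{rank}(x)-1$. We build all of them at once.

**Step 1: Listing in Preorder.** At each cut $x$, for $j=\operatorname{rank}(x)-1$ down to $\ell(x)+1$, insert a blank reference labelled $j+1$ and then a start marker labelled $j$. Label the piece or loose keys that follow with $\ell(x)+1$. Each label is the level of the node that must store the entry. The root reference has label $H+1$.

**Step 2: Grouping by Level.** Sort the entries stably by label. The contents of each new node are now contiguous and follow its marker.

**Step 3: Linking.** Point each blank reference to the marker that followed it in Step 1, and leave its buffer empty. Fill in the other header fields by a bottom-up parallel traversal of the new nodes.

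A new node has only new ancestors, so its pending set is empty. Pack does not change the pending sets within pieces.

**Lemma 6 (Pack Cost).** *Suppose the outline has length $L$, and the output has $K$ new nodes, height $H$, and node sizes at most $Z$. Then Pack takes $O(1+H+K+L/B)$ I/O work and $O((H+1)\log_BZ)$ I/O span.*

The proof is in Appendix C. The next lemma lets Unpack pay for most of Pack.

**Lemma 7 (New Nodes).** *Suppose an operation unpacks its operands and packs their pieces into one or more trees. The number of new nodes is at most the sum of the number of opened nodes, the total rank of the separators it introduces, and $H+1$ for each output tree of height $H$.*

*Proof.* The last two terms count the nodes whose left endpoint is an introduced separator or $-\infty$. Any other new node has some level $i$ and a left endpoint $x$ inherited from an operand. That operand has a level-$i$ node $v$ starting at $x$. If $v$ were unopened, it would lie in a piece and would itself be the output's level-$i$ node starting at $x$. So $v$ is opened. Distinct pairs $(x,i)$ give distinct nodes $v$. ∎

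### 4.3 Multi-Split and Multi-Join

For Theorem 1, the hash function gives the keys independent ranks with
$$\Pr[\operatorname{rank}(x)\ge i]=p_i=\frac1{B\lambda^{i-1}}\qquad(i\ge1).$$
Evaluating it costs no I/O. We maintain the invariant that **the separators of a version are exactly its keys of positive rank**. Its shape thus depends only on its set and the hash function.

**Build** packs an array of loose keys.

**Multi-Split** unpacks the tree with a marked probe at each splitter. It cuts the outline at the splitters and packs the parts in parallel. By (U1), no splitter lies in the closed range of a piece, so each piece stays in the same part as its endpoints.

**Multi-Join** takes trees whose sets follow one another in key order. It unpacks each with marked probes at $\pm\infty$, concatenates the outlines, and packs the result. Both endpoints of every piece are keys of the operand it came from.

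All three operations preserve the invariant.

**Search** for $z$ unpacks with a marked probe at $z$, which opens the leaf $[x,y)$ containing $z$. Finite endpoints belong to the set. Hence the predecessor, if there is one, is in this leaf, and the successor is in this leaf or equals $y$.

**Report** on $[z,z']$ opens exactly the nodes whose ranges meet $[z,z']$ and collects the keys in that range. It needs no windows. As in Lemma 5, its work is $O(1+\operatorname{size}(v)/B)$ per opened node and its span is $O((H+1)\log_BZ)$.

## 5 Union

### 5.1 Algorithm Description

The subroutine Update applies a sorted array $U$ of messages to a tree $T$.

> **Update$(T,U)$**
>
> 1. Draw a fresh uniform *offset* $o\in\{0,\dots,b-1\}$. The messages at positions congruent to $o$ modulo $b$ are the *samples*.
> 2. Mark the samples and all messages whose keys have positive rank. Add a marked probe at $-\infty$.
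> 3. Return Pack(Unpack$(T,U)$).
>
> **Union$(T_1,T_2)$**
>
> 1. Report all keys of the operand with fewer nodes.
> 2. Insert them into the other operand with Update.

A message whose key has positive rank is marked, so that key is neither inside a piece nor an endpoint of one. Such a message therefore takes effect at once, and the invariant is preserved.

Union compares node counts because the exact set sizes are unknown: a buffered insertion may duplicate a stored key.

### 5.2 Cost Analysis

We first bound the pending sets. Condition on the hash function. This fixes all node counts, and hence which operand each operation updates. Every version now has a fixed derivation by Build, Split, Join and Update, and only the offsets remain random.

For a version $T$ and an interval $I$, define $X(T,I)$ as follows.

- If $T$ comes from Build, then $X(T,I)=0$.
- If $T$ is split from $T'$, then $X(T,I)=X(T',I)$.
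- If $T$ is a join, and the closure of $I$ lies between the minimum and maximum keys of an operand $T'$, then $X(T,I)=X(T',I)$. There is at most one such operand. If there is none, $X(T,I)=0$.
- If $T=\text{Update}(T',U)$, then $X(T,I)=0$ if $U\cap I$ contains a sample. Otherwise $X(T,I)=|U\cap I|+X(T',I)$.

**Lemma 8 (Pending Sets).** *Every node $v$ of a version $T$ satisfies $|P(v)|\le X(T,R(v))$. For fixed $T$, $I$ and $s>0$,*
$$\Pr[X(T,I)\ge s]\le e^{-s/b}.$$
*In particular, $\mathbb E\,X(T,I)\le b$.*

*Proof.* The first claim is by induction on the derivation. A new node has no pending messages. Any other node $v$ is an unopened node of an operand $T'$. In a join, $\bar R(v)$ lies between the extreme keys of $T'$. Split and Join leave $P(v)$ unchanged. Update adds at most $|U\cap R(v)|$ messages, and by (U1) none of them is a sample.

For the tail bound, unroll the definition of $X(T,I)$. It follows one fixed path backward through the versions. Let $t_1,t_2,\dots$ be the values $|U\cap I|$ of the updates on this path, newest first.

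Each set $U\cap I$ is contiguous in $U$. Hence the $j$-th one contains no sample with probability $\max\{0,1-t_j/b\}\le e^{-t_j/b}$. These events are independent, since the updates on the path are distinct.

Let $J$ be the least index with $t_1+\dots+t_J\ge s$. If there is none, then $X(T,I)<s$. Otherwise $X(T,I)\ge s$ requires the first $J$ sets to contain no sample, which has probability at most $e^{-s/b}$. Integrating over $s$ gives the expectation. ∎

Next we bound the shape. Define the *load* of an internal node of degree $d$ as $d/\lambda$, and the load of a leaf $v$ as $|S\cap R(v)|/B$. Since $b\le B/\lambda$, Lemma 8 gives
$$\mathbb E[\operatorname{size}(v)/B\mid\text{hash}]=O(1+\operatorname{load}(v)).\tag{1}$$

**Lemma 9 (Shape).** *Consider a fixed set of $n$ keys, whose tree has $\nu$ nodes and height $H$.*

*(a) The expected total rank is at most $2n/B$, and $\mathbb E\nu\le1+4n/B$. Also $H=O(\log_\lambda n)$, in expectation and whp.*

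*(b) For any point $z$ and level $i$, the at most two level-$i$ nodes with $z\in\bar R(v)$ have expected total load at most 2. This remains true conditioned on $\operatorname{rank}(z)$.*

*Proof.* (a) The total rank $\rho$ has expectation $n\sum_ip_i\le2n/B$. We have $\nu=\rho+H+1\le2\rho+1$ and $\Pr[H\ge i]\le np_i$.

(b) Let $i\ge1$. Walk from $z$ in either direction through the other keys of rank at least $i$. Each has rank above $i$ with probability $1/\lambda$. So in expectation we pass at most $\lambda-1$ keys before meeting one of rank above $i$. The expected total degree is therefore at most $2+2(\lambda-1)=2\lambda$. For leaves, walk through all keys and replace $\lambda$ by $B$. ∎

Let $\Phi(\mu)=\sum_{i\ge1}\min\{\mu,np_i\}$. This function is subadditive. Since the $p_i$ decrease geometrically,
$$\Phi(\mu)=O\Big(\min\Big\{\frac nB,\ \mu\log_\lambda\frac n{B\mu}\Big\}\Big).\tag{2}$$

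**Lemma 10 (Expected Charge).** *Unpack a version of size $n$ with $m$ fixed requests. Suppose each mark depends only on the current offset and the rank of its own key. Let $\mu$ be at least $m/b$ and at least the expected number of marks. Then*
$$\mathbb EC=O(1+m/B+\Phi(\mu)),\qquad \mathbb E[C\mid\text{hash}]=O(\nu+(n+m)/B).$$

*Proof.* Condition on the hash function and the current offset. By (U2), this fixes the visits. The earlier offsets are still uniform, so by (1) we may replace each term $\operatorname{size}(v)/B$ by $O(1+\operatorname{load}(v))$. Let $C_i$ be the resulting charge on level $i$. We bound it in two ways.

First, Lemma 5 bounds the wide visits and the terms $|W|/B$ by $O(m/b)$. A narrow visit to a node that is not hit comes from a wide visit to its parent, so there are $O(m/b)$ of these. What remains is $O(1+\operatorname{load}(v))$ per hit node. By Lemma 9(b), this has expectation $O(1)$ per mark. Thus $\mathbb EC_i=O(\mu)$.

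Second, a visit to an internal node of degree $d$ has charge $O(d)$, because a narrow window has length at most $8bd$. For $1\le i\le H$, the level-$i$ degrees sum to $1+N_i\le2N_i$, where $N_i$ counts the keys of rank at least $i$. Thus $C_i=O(N_i)$ and $\mathbb EC_i=O(np_i)$ for all $i\ge1$. On the leaf level, $C_0=O(1+N_1+(n+m)/B)$.

Taking the smaller bound on each level proves the first claim. Summing the second bound proves the second. ∎

**Lemma 11 (Union Work).** *The union of sets of sizes $m\le n$ takes $O(\log_\lambda n+\min\{\frac nB,\frac{\lambda m}B\log_\lambda\frac nm\})$ expected I/O work.*

*Proof.* First consider running the algorithm with the smaller set as the batch, whatever the node counts say. Reporting that set costs $O(1+m/B)$ in expectation, by (1) and Lemma 9(a).

Since $b\ge B/(2\lambda)$, Lemma 10 applies to Update with $\mu=4\lambda m/B+1$. By subadditivity and (2), $\mathbb EC$ is within the claimed bound. The inserted keys have expected total rank $O(m/B)$. By Lemmas 5–7, Pack therefore costs $O(\mathbb EC+m/B+\log_\lambda n)$.

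It remains to add the cost of choosing the wrong operand. Let $\nu_L$ and $\nu_S$ be the node counts of the larger and smaller sets. A wrong choice requires $\nu_L\le\nu_S$. The output has at most $\nu_L+\nu_S$ nodes. So, given the hash function, the second claim of Lemma 10 bounds the expected cost of a wrong choice by $O(n/B+\nu_S)$.

The count $\nu_L$ is at least a binomial variable with mean $n/B$. Markov's and Chebyshev's inequalities give
$$\Pr[\nu_L\le\nu_S]\le\Pr\Big[\nu_S\ge\frac n{2B}\Big]+\Pr\Big[\nu_L<\frac n{2B}\Big]\le\frac{2B}n\Big(1+\frac{4m}B\Big)+\frac{4B}n.$$
Wrong choices therefore add $O(1+m/B)$ to the expectation. ∎

**Lemma 12 (Span).** *Every operation of Theorem 1 has I/O span $O(\log_\lambda n\cdot\log_B\log n)$ whp.*

*Proof.* Whp all operands and results have height $O(\log_\lambda n)$, and so have $O(n\log n)$ nodes in total. Apply the geometric tails from the proof of Lemma 9(b) to every possible left endpoint and level. Whp all degrees are $O(\lambda\log n)$, and every leaf range contains $O(B\log n)$ keys of its set.

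Given the hash function, Lemma 8 and a union bound show that whp all pending sets have size $O(b\log n)$. We may thus take $Z=O(B\log^2n)$, so that $\log_BZ=O(\log_B\log n)$.

Each operation consists of $O(1)$ phases of Unpack, Report, Pack and array operations, possibly on several trees in parallel. Lemmas 4–6 give the bound. ∎

Appendix D treats the remaining operations and completes the proof of Theorem 1.

## 6 High-Probability Bounds without Hashing

We now prove Theorem 2. We may assume that $N$ is sufficiently large. For a large constant $a$, let
$$\lambda=\lceil B^{\varepsilon/4}\rceil,\qquad b=\lceil B^{1-\varepsilon}\log N\rceil,\qquad Q=ab\log N.$$
Since $B^\varepsilon\ge\log^4N$, we have $Q\le B/2$ and $\lambda Q\log N=O(B)$.

### 6.1 Algorithm Description

Separators no longer need to belong to the set. Call a leaf *interior* if it is neither first nor last. The new invariant is that **every leaf stores at most $2B$ keys, and every interior leaf stores at least $B$**.

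**Opening Neighbors.** Each operation has *primary* points: the samples and $-\infty$ for Update, the given key for Search and Split, and $\pm\infty$ for Join. For each such point, in parallel, walk down to the leaf containing it. Call that leaf primary.

Mark the primary points and both endpoints of every primary leaf, adding probes as needed, and mark nothing else. By (U1), the opened leaves are exactly the primary leaves and their neighbors.

If an opened interior leaf that is not primary yields fewer than $B/2$ keys, report the operands in full and compute the result from scratch. This fallback keeps every answer correct. We will see that whp it never occurs.

**Choosing Separators.** Before Pack, cut each maximal stretch of $s$ loose keys into $\max\{1,\lfloor s/B\rfloor\}$ nearly equal groups. In each group except the first, the first key receives a fresh rank with $\Pr[\operatorname{rank}\ge i]=\lambda^{1-i}$ for $i\ge1$. All other loose keys receive rank 0.

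**Set Operations.** Difference reports the set being subtracted and calls Update. Union reports the operand with fewer leaves, obtaining $m'$ keys. Suppose the other operand has $f$ leaves. If $(f-2)B/2>m'$, Union calls Update on it. Otherwise Union reports it too, merges the two arrays, and calls Build.

### 6.2 Cost Analysis

*Proof of Theorem 2.* Define $X$ using the fixed derivation in which every Union inserts its smaller operand into its larger one, with ties broken in a fixed way. Draw an offset for each Union whether or not it is used.

There are at most $2N$ versions and $N^2+2$ possible endpoints. The tail bound of Lemma 8 uses only that the derivation is fixed. Hence whp $X(T,I)\le Q$ for every version $T$ and every interval $I$ with such endpoints. Fix offsets for which this holds.

We show by induction over the operations that the leaf invariant and the inequality $|P(v)|\le X(T,R(v))$ both hold. For the operands, the hypothesis implies that each interior leaf represents at least $B-Q\ge B/2$ keys. It also implies that a tree with $f$ leaves and $n$ keys satisfies
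$$(f-2)B/2\le n\le3Bf.\tag{3}$$

*Pending sets.* By (3), Union calls Update only on the strictly larger operand, as the fixed derivation assumes. A rebuilt tree has no pending messages.

In a Join, each piece has a nonempty opened interior leaf on each side. Its closed range therefore lies between the extreme keys of its operand, and the concatenated outline is valid. The induction step of Lemma 8 now applies unchanged.

A leaf that is not primary has no sample in its range. Its pending messages and the current batch's messages for it thus number at most $Q$ together. So the fallback does not occur.

*Leaves.* Every group has at most $2B$ keys. A stretch with fewer than $B$ keys becomes a single leaf, which is allowed at either end of a tree.

Consider instead a maximal sequence of opened leaves between two pieces. Its first and last leaves each have an unopened neighbor, so neither is primary. Each must then have a primary neighbor on its other side. They are therefore distinct interior leaves, and together yield at least $2(B-Q)\ge B$ keys. All groups in this stretch have at least $B$ keys. This completes the induction.

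Since interior leaves are nonempty, Search finds its answer in the primary leaf or a neighbor.

*Ranks.* Which leaves are opened, and which keys become separators, do not depend on the ranks. With the offsets fixed, the separators of each version therefore have independent ranks. Whp all heights are $O(\log_\lambda N)=O(\log_BN)$ and all degrees are $O(\lambda\log N)$. Every node then has size $O(B)$.

Moreover, $\mathbb E\,\lambda^{(\operatorname{rank}-1)/2}=1+\lambda^{-1/2}\le2$. For $s$ fixed separators, Markov's inequality gives
$$\Pr\Big[\sum(\operatorname{rank}-1)\ge2s+t\Big]\le2^s\lambda^{-s-t/2}\le\lambda^{-t/2}.$$
So whp any $s$ consecutive separators of any version have total rank $O(s+\log_BN)$. The same holds for the $s$ separators introduced by any one operation.

*Costs.* Reporting $r$ keys opens $O(1+r/B)$ consecutive leaves, and hence $O(r/B+\log_BN)$ nodes. Build creates that many nodes.

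An Update with $m$ messages has $O(1+m/b)$ marks. Since all sizes are $O(B)$, Lemma 5 bounds the charge on each level by $O(1+m/b)$. Therefore
$$C=O((1+m/b)\log_BN)=O(\log_BN+m/B^{1-\varepsilon}).$$
The initial walks satisfy the same bound. The operation introduces $O(C)$ separators, so by Lemmas 6 and 7, Pack costs $O(C+\log_BN)$. Search, Split and Join are the case of $O(1)$ requests.

For Union with smaller size $m$, (3) shows that the operand with fewer leaves has $O(1+m/B)$ leaves. If Union rebuilds, so does the other operand. Otherwise it calls Update with $m$ messages.

Finally, $Z=O(B)$ gives span $O(\log_BN)$ for every operation. ∎

## 7 Lower Bounds

A fork-join computation with I/O work $w$ can be simulated with $O(w)$ cell probes. We use two published results.

**Iacono and Pătrașcu [17, Theorem 3].** Fix $\eta>0$. Consider dynamic membership on at most $n$ keys from $[2n]$, with $O(B\log n)$-bit cells, $B\ge\log n$, and a cache of at most $n^{1-\eta}$ bits. If the expected amortized update cost is $t_u\le1-\eta$, then queries cost $\Omega(\log n/\log(Bt_u))$. This holds even if queries may err with a sufficiently small constant probability.

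**Pătrașcu [19, Theorem 4].** Alice holds $m$ elements of $[m\rho]$, and Bob holds a subset of $[m\rho]$. For fixed $\eta>0$, in any bounded-error protocol for disjointness, either Alice sends at least $\eta m\log\rho$ bits or Bob sends at least $m\rho^{1-O(\eta)}$ bits.

*Proof of Theorem 3.* (a) We construct a dictionary that keeps its latest updates in the cache. After every $m$ updates, it retains the last update for each key and applies them with one Difference followed by one Union. The cache needs $O(m\log n)\le n^{1-\delta/2}$ bits, and $t_u\le2\gamma/B\le1/2$.

A query checks the cache and then searches the stored set. Stopping the search after a large constant times its expected cost gives a small constant error probability. The first result now applies with $\eta=\delta/2$.

(b) Let $\rho=\lfloor n/m\rfloor$, and let $t$ bound the expected total cost. Bob builds the representation of his set. Alice simulates the three operations. She asks Bob for the cells she reads and keeps her own writes locally.

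Stopping after $O(t)$ probes gives a bounded-error protocol in which Alice sends $O(t\log n)$ bits and Bob sends $O(tB\log n)$ bits. Choose $\eta$ so that Bob's threshold is at least $m\sqrt\rho$. Since $\log\rho=\Omega(\log n)$ and $\sqrt\rho=\Omega(B\log n)$, either alternative gives $t=\Omega(m)$. For subtraction, Bob stores the complement of his set in $[m\rho]$. ∎

## 8 Conclusion

Flushing along sampled paths lets a functional tree use buffers without amortization. Union and batch deletion then gain the same factor $B^{1-\varepsilon}$ that $B^\varepsilon$-trees gain for individual updates. Search, split and join keep their B-tree cost in expectation. In the range of Theorem 3(b), intersection admits no such gain.

We do not know whether these bounds can be achieved deterministically, or against a user who observes running times. Such a user may be able to find the nodes with large pending sets and collect them by splits and joins. It also remains open to remove the factor $\log_B\log n$ from our span for very small blocks.

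## A Related Work

Parallel join-based set operations were developed for treaps [9], other binary trees [7, 8], and $(a,b)$-trees [2]. C-trees [15] and PaC-trees [14] group keys into blocks. These structures, like the B-trees of [16, 18], move every inserted key to its final place.

Message buffers come from buffer trees [3] and $B^\varepsilon$-trees [10]. Our random ranks are those of skip lists [20], and choosing block boundaries by hashing follows C-trees. The write-optimized skip list [5] already combines random ranks with buffers, and has amortized update bounds.

The closest earlier use of randomized flushing is by Bender et al. [4], who remove flushing cascades whp for a single updated dictionary. Random offsets also appear in the related cup games [6]. Das, Iacono and Nekrich [13] give deterministic worst-case bounds for a single dictionary. Brodal, Rysgaard and Svenning [11] add partial persistence, where only the latest version can be updated. Their total space is linear in the number of updates, which we do not claim for ours.

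Byde and Twigg [12] study amortized write-optimized dictionaries with a tree of versions. The BetrFS file system slices and clones $B^\varepsilon$-trees [21, 22]. We know of no earlier work that obtains write-optimized union, without amortization, on versions formed by arbitrary splits, joins and unions.

## B Array Operations

*Proof of Lemma 4.* For prefix sums under any associative operation on $O(1)$ words, sweep up and down a $B$-ary tree over the blocks. Filtering is a prefix sum followed by $O(1)$ writes per input block. For concatenation, take prefix sums of the slice lengths and copy all blocks in parallel.

For merging, let $t=\lceil\log_BL\rceil$. Build a $B$-ary search index on each array, using $O(1+L/B)$ work and $O(t)$ span. Call every $Bt$-th entry of either array a splitter. Rank each splitter in the other array with $O(t)$ I/Os, breaking ties consistently.

Start one thread at the beginning and one at each splitter. Each knows its position in both inputs and in the output, and merges sequentially until it meets the next splitter. It handles at most $2Bt$ entries. The total work is $O(1+L/B)$ and the span is $O(t)$. ∎

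## C Unpack and Pack: Cost Analysis

*Proof of Lemma 5.* Let $w_i$ be the total window length on level $i$, so $w_H=m$. A request lies in at most two closed ranges on any level.

In a wide visit, each part has length at most $\lceil|W|/(8d)\rceil\le|W|/(4d)$. A child's window includes at most two parts that are not contained in its closed range. So over all $d$ children, the requests outside the respective closed ranges number at most $|W|/2$. Narrow visits pass down exact windows. Hence
$$w_{i-1}\le2m+w_i/2,$$
which gives $w_i\le4m$ on every level. Since $d<|W|/(8b)$ in a wide visit, the degree bound follows.

A wide visit reads $16d$ keys of $U$ and performs $O(1)$ array operations on $O(\operatorname{size}(v))$ entries. A narrow visit that opens $v$ performs $O(1)$ array operations on $O(|W|+\operatorname{size}(v))$ entries. A visit that does not open $v$ handles $O(1+|W|+|P(v)|)$ entries, and $|P(v)|$ is counted in the size of its opened parent. Each fork is charged to the child it visits. The work is thus $O(C)$. Every visit has charge at least 1, so at most $C$ nodes are opened. The local outputs have total length $O(BC)$.

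To assemble the outline, each visit saves its local output and returns the total output length of its subtree. A second traversal passes starting positions down by prefix sums. It copies each local output as at most one more slice than there are visited children. This also takes $O(C)$ work.

At an internal node, all arrays have length $O(BZ)$, since a narrow window has length at most $8bd$. The span there is $O(\log_BZ)$. At a leaf it is $O(\log_B(Z+m))$, and each path contains only one leaf. ∎

*Proof of Lemma 6.* Array operations find the cuts, the labels and $H$. One thread per cut that starts a new node writes its inserted entries, using $O(K)$ total work and $O(H+1)$ span. Step 1 is then a concatenation of $O(K)$ slices.

For Step 2, view each inserted entry as its own run, and divide the other entries into maximal runs of equal label. Labels change only where a new node starts or ends. So there are $q=O(K)$ runs.

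Divide the runs into groups of $H+2$ consecutive runs. Form a table with one row per label and one column per group. It has $O(q+H+1)$ entries. One thread per group sequentially fills its column with the total length for each label. A prefix sum in row order then gives the destination of each label within each group. A second sequential pass per group gives the destination of each run. Copy all runs in parallel.

This takes $O(1+H+K+L/B)$ work and $O(H+\log_B(L+K))$ span.

Step 3 writes one address per new node, and a suffix scan finds where each node ends. The traversal costs $O(K+L/B)$ work and $O(\log_BZ)$ span per level. Finally, $L+K=O((H+1)Z^{H+1})$, so $\log_B(L+K)=O((H+1)\log_BZ)$. ∎

## D Additional Set Operations

We finish the proof of Theorem 1. Lemma 12 covers the span of each operation below.

**Intersection.** Report the operand with fewer nodes. Unpack the other operand with a marked probe at every reported key and at $-\infty$. By (U1), every common key appears as a loose key. Merge the loose keys with the probes, keep the common keys, and call Build.

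When the smaller set is the one reported, Lemma 10 applies with $\mu=m+1$, and (2) gives the stated bound. A wrong choice of operand adds $O(1+m/B)$, exactly as in Lemma 11.

**Difference.** To compute $S_1\setminus S_2$, report the operand with fewer nodes. If it is $S_2$, call Update on $S_1$ with deletion messages. If it is $S_1$, probe $S_2$ as above and build a tree on the keys not found. When the smaller set is reported, these cases have the costs of Union and Intersection, respectively. A wrong choice again adds $O(1+m/B)$.

**Multi-Split and Multi-Join.** Let the $k$ parts have sizes $n_1,\dots,n_k$. By concavity, $\sum_j\log_\lambda n_j=O(k\log_\lambda(n/k))$.

For Split, Lemma 10 with $\mu=k$ gives $\mathbb EC=O(k\log_\lambda(n/k))$. For Join, it applies to each operand with $\mu=2$ and gives $O(\log_\lambda n_j)$. Neither operation introduces separators. In both, the heights of the outputs have expected sum $O(k\log_\lambda(n/k))$. Lemmas 4–7 give the stated work.

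**Search and Report.** Search costs $O(\log_\lambda n)$, by Lemma 10 with $\mu=1$.

For Report on $[z,z']$, the nodes whose closed ranges contain $z$ or $z'$ cost $O(\log_\lambda n)$, by the same lemma with $\mu=2$. Every other opened node lies inside the query range and starts at a reported key whose rank exceeds its level. The expected number of these nodes is at most $2r/B$. Their children also lie inside the range, so their total degree is at most their number. The leaves among them have total load at most $r/B$. By (1), they cost $O(r/B)$ in expectation.

**Build and Space.** Build creates $\nu$ nodes and costs $O(\nu+n/B)$. By (1), given the hash function, the nodes of a version occupy $O(\nu+n/B)$ blocks in expectation. Both bounds become $O(1+n/B)$ by Lemma 9(a). This completes the proof of Theorem 1. ∎
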